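# Huber M-estimators with a bounded initial covariance reproduce every root-n consistent estimator at smooth symmetric multivariate densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä (1992) showed that a location M-estimator computed after scaling by a covariance estimator inherits the breakdown point of that estimator. At symmetric distributions its limit law depends only on the limit of the covariance estimator. We determine what the construction can produce when the covariance estimator and its inverse are merely bounded in probability. Let the dimension be $p\ge2$, let the loss be convex of Huber's type, and let the density be smooth, positive and centrally symmetric, with at most Cauchy-type tails. Then every $\sqrt n$-consistent affine equivariant estimator equals such an M-estimator with probability tending to one. A rank-one change of any consistent covariance estimator suffices, and it preserves the finite-sample breakdown point. We also find the cost in the large-sample limit. At unimodal elliptical densities, distorting the covariance by a factor $K$ moves the estimate by at most $K^{1/4+o(1)}/\sqrt n$. For $p\ge3$, every point within $K^{1/4-o(1)}/\sqrt n$ of the centre is reached.

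*Key words and phrases.* Multivariate location, M-estimator, initial covariance estimator, breakdown point, efficiency, points of increase.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^p$ that is symmetric about $\mu$. Write $\|x\|_M=(x^TMx)^{1/2}$. For a positive definite matrix $C$, let $t_n(C)$ minimize

$$\sum_{i=1}^n\rho\big(\|X_i-t\|_{C^{-1}}\big),\tag{1.1}$$

where $\rho$ is, for instance, the loss of Huber (1964).

Lopuhaä (1992) proposed the estimator $t_n(C_n)$, with $C_n$ any affine equivariant covariance estimator. His Theorem 4.1 shows that its breakdown point is at least that of $C_n$. His Theorem 3.2 shows that if $C_n$ converges, however slowly, then $t_n(C_n)$ has the same normal limit as if the limit of $C_n$ were known. The influence function is then bounded, so the efficiency at the normal model is strictly less than one.

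The breakdown theorem does not use convergence of $C_n$. Call $C_n$ *bounded* if $C_n$ and $C_n^{-1}$ are $O_P(1)$. We ask how much efficiency can be gained with a bounded $C_n$, and how much of the limit theorem survives.

We answer both questions for $p\ge2$, for convex losses of Huber's type and for smooth positive symmetric densities [conditions (H) and (F) below]. An affine equivariant estimator $T_n$ equals $t_n(C_n)$ with probability tending to one, for some bounded affine equivariant $C_n$, *if and only if* it is $\sqrt n$-consistent. The $C_n$ that we construct does not depend on $P$ and can have the maximal breakdown point.

For example, with any fixed tuning constant, Huber's estimator can be made to coincide with the sample mean at the normal model. Thus the efficiency of Lopuhaä's construction can be raised as far as that of any affine equivariant estimator. On the other hand, the rate $\sqrt n$ is the only part of his limit theorem that survives without consistency. In dimension one the representation is false.

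We also determine how large a change of covariance is needed, letting $n\to\infty$ first. At unimodal elliptical densities, a displacement $r/\sqrt n$ requires a distortion of order at least $(r/\log r)^4$. For $p\ge3$, a distortion $r^{4+o(1)}$ reaches every point within that distance.

The closest earlier work known to us concerns data-driven coordinate systems. Chakraborty and Chaudhuri (1996) and Chakraborty, Chaudhuri and Oja (1998) use them to make multivariate medians equivariant and efficient. Randles (1982) gives general conditions under which a consistently estimated nuisance parameter has no first-order effect. El-Mhamdi, Farhadkhani, Guerraoui and Hoang (2023) study how the metric affects the manipulability of the geometric median by a single observation. These papers do not describe the set of estimates obtained as the metric varies.

High breakdown has been combined with the behaviour of the mean at the normal model by other methods [Gervini (2003), Dalalyan and Minasyan (2022)]. Our aim is to identify the exact scope of (1.1). Since $C_n$ is built from $T_n$, we do not offer it as a way of computing $T_n$.

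The proof uses the following mechanism. When $C^{-1}$ is stretched in a direction $w$, the estimating equation splits into a sign statistic for the hyperplane $w^\perp$ and a term driven by the observations near that hyperplane. The sign statistic depends only on the directions of the observations, and it vanishes for many $w$. In the plane this follows from the theorem of Dvoretzky, Erdős and Kakutani (1961). The lengths of the observations then supply independent randomness, which produces a solution near one of these zeros.

Section 2 defines the covariance estimator. Section 3 studies the Gaussian limit of the estimating equations, and Section 4 proves the representation and the lower bound. Section 5 deals with robustness.

## 2. Definition

Unless stated otherwise, $p\ge2$ and the following conditions hold.

**(H)** The function $\rho$ is even, convex and continuously differentiable, with $\rho(0)=0$. Its derivative $\psi$ equals a constant $\kappa$ on $[b,\infty)$ for some $b>0$. The function $u(y)=\psi(y)/y$ is Lipschitz on $[0,\infty)$, and $u(0)>0$.

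**(F)** $P$ has density $f(x-\mu)$, where $f$ is even, positive and continuously differentiable, and $f(x)+\|\nabla f(x)\|\le c(1+\|x\|)^{-p-1}$.

Condition (H) implies condition (R) of Lopuhaä (1992) and holds for Huber's loss. Condition (F) covers the normal distributions and the Student distributions with at least one degree of freedom. It does not require ellipticity.

The letter $c$ denotes positive constants that depend only on $p,\rho,f$ and may change from line to line. By (H), $\kappa>0$ and

$$\frac{1}{c(1+y)}\le u(y)\le\frac c{1+y},\qquad |u'(y)|\le\frac c{(1+y)^2}\quad\text{a.e.}\tag{2.1}$$

We consider only samples whose affine hull is $\mathbb R^p$. Put $g_M(x)=u(\|x\|_M)\,x$.

**LEMMA 2.1.** *The minimizer $t_n(M^{-1})$ is unique, and it is the only solution of $\sum_i g_M(x_i-t)=0$.*

PROOF. The objective is coercive, with gradient $-M\sum_i g_M(x_i-t)$. Every line misses some $x_i$, and $\|x_i-t\|_M$ is strictly convex along that line. Since $\rho$ is convex and strictly increasing on $[0,\infty)$, the objective is strictly convex. □

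**DEFINITION 2.1.** Let $T_n$ be an affine equivariant location estimator, let $S_n$ be a positive definite affine equivariant covariance estimator, and let $K_n\ge1$. Consider the compact set

$$A_n=\Big\{a\in\mathbb R^p:\ 1+a^TS_na\le K_n,\ \ \sum_i g_{S_n^{-1}+aa^T}(x_i-T_n)=0\Big\}.$$

If $A_n$ is empty, put $a_n=0$. Otherwise let $a_n$ be the element for which

$$\big(a^TS_na,\ a^T(x_1-T_n),\dots,a^T(x_n-T_n)\big)$$

is lexicographically smallest. Define $C_n=(S_n^{-1}+a_na_n^T)^{-1}$.

The vectors $x_i-T_n$ span $\mathbb R^p$, so $a_n$ is unique. An affine transformation with linear part $A$ replaces $a_n$ by $A^{-T}a_n$. Hence $C_n$ is affine equivariant. Moreover,

$$K_n^{-1}S_n\preceq C_n\preceq S_n,\tag{2.2}$$

and $t_n(C_n)=T_n$ whenever $A_n$ is nonempty.

The sets of estimates available at distortion $K$ are

$$\begin{aligned}\mathcal T_n(K)&=\{t_n(C):K^{-1}S_n\preceq C\preceq KS_n\},\\ \mathcal T_n^1(K)&=\{t_n(C):C^{-1}=S_n^{-1}+aa^T,\ 1+a^TS_na\le K\}.\end{aligned}$$

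Clearly $\mathcal T^1_n(K)\subset\mathcal T_n(K)$. In asymptotic statements we also assume:

**(S)** $S_n$ converges in probability to a positive definite matrix $S$.

Closed Euclidean balls are denoted by $B(x,r)$.

## 3. The limiting field

By affine equivariance we may take $\mu=0$ and $S=I$. Let $W$ be the isonormal Gaussian process on $L^2(P)$, with inner product $\langle\cdot,\cdot\rangle$. Both are applied coordinatewise to vector-valued functions, and we always use continuous versions. Define

$$V_n(\tau,M)=\frac1{\sqrt n}\sum_i g_M\Big(X_i-\frac{\tau}{\sqrt n}\Big),\qquad V(\tau,M)=Wg_M-\Lambda(M)\tau,$$

where $\Lambda(M)=-\int g_M\nabla f^T\,dx$. Let $\mathcal M_K=\{M:K^{-1}I\preceq M\preceq KI\}$.

**LEMMA 3.1.** *For all $r$ and $K$, $V_n$ converges weakly to $V$ in the uniform norm on $B(0,r)\times\mathcal M_K$. The matrix $\Lambda(M)$ is nonsingular, and $\sqrt n\,t_n(M^{-1})$ converges weakly to $Z(M)=\Lambda(M)^{-1}Wg_M$ in the uniform norm on $\mathcal M_K$.*

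PROOF. By (2.1), for $M,M'\in\mathcal M_K$,

$$\|g_M\|_\infty\le cK^{1/2},\qquad\|g_M-g_{M'}\|_\infty\le cK^{3/2}\|M-M'\|.\tag{3.1}$$

Also $g_M$ is Lipschitz in $x$, uniformly on $\mathcal M_K$. The functions $g_M(\cdot-t)$ with $\|t\|\le1$ therefore form a Donsker class [van der Vaart (1998), Example 19.7]. Since $g_M$ is odd and $\nabla f$ is integrable,

$$\int g_M(x)f(x+t)\,dx=-\Lambda(M)t+o(\|t\|)$$

uniformly in $M$. Hence $V_n(\tau,M)=V_n(0,M)-\Lambda(M)\tau+o_P(1)$ uniformly, which gives the first claim.

With $y=\|x\|_M$, integration by parts yields

$$M\Lambda(M)=\int\Big[u(y)\Big(M-\frac{Mxx^TM}{y^2}\Big)+\psi'(y)\frac{Mxx^TM}{y^2}\Big]f(x)\,dx.$$

Both terms are positive semidefinite, and the first has kernel $\mathbb Rx$. Thus $M\Lambda(M)$ is positive definite, uniformly on $\mathcal M_K$.

For large $r$ and $n$, with probability close to one, we therefore have $\tau^TMV_n(\tau,M)<0$ for all $\|\tau\|=r$ and $M\in\mathcal M_K$. By convexity of (1.1), all $\sqrt n\,t_n(M^{-1})$ then lie in $B(0,r)$. Substituting them in the expansion of $V_n$ proves the last claim. □

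Our goal is to solve $V(\tau,I+aa^T)=0$ for $a$, simultaneously for all $\tau$ in a ball, in a way that is stable under small perturbations of $V$.

For a unit vector $w$, let $s_w(x)=\operatorname{sign}(w^Tx)$, and define the limiting sign statistic

$$H_\tau(w)=Ws_w+\int s_w\,\tau^T\nabla f\,dx.$$

The measure $\nu(dx)=(1+\|x\|)^{-p-1}dx$ is finite and spherically symmetric. Up to a constant, it dominates $P$ and $\|\nabla f\|\,dx$. Consequently $\langle s_w-s_{w'},s_w-s_{w'}\rangle\le c\|w-w'\|$. By Kolmogorov's criterion, $H_0$ is Hölder continuous of order $1/3$, and its Hölder constant has all moments. Furthermore, $H_\tau-H_0$ is $c\|\tau\|$-Lipschitz in $w$, and $|H_\tau-H_{\tau'}|\le c\|\tau-\tau'\|$.

A family of unit vectors is called *$d$-separated* if $\|w\pm w'\|\ge d$ for any two members and both signs.

**LEMMA 3.2.** *Fix $N$.*

(i) *If $p\ge3$, there is a nonrandom $d>0$ such that every $H_\tau$ has $N$ zeros that are $d$-separated.*

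(ii) *If $p=2$ and $r>0$, then almost surely there is a $d>0$ such that the same holds for every $\tau\in B(0,r)$.*

PROOF. (i) Suppose that a maximal $d$-separated family of zeros has fewer than $N$ members. Then $2N$ caps of radius $d$ cover all zeros. A uniformly random great circle meets a given cap with probability at most $cd$. For small $d$, some great circle therefore contains no zero. This is impossible for a continuous odd function.

(ii) Dvoretzky, Erdős and Kakutani (1961) proved that Brownian motion $\beta$ almost surely has no local point of increase [see also Mörters and Peres (2010), Chapter 5]. That is, there is no $s$ with $\beta\le\beta(s)$ on a left neighbourhood and $\beta\ge\beta(s)$ on a right neighbourhood. By symmetry and the Cameron–Martin theorem, almost surely none of the functions $\beta(s)+Ls$, $L\in\mathbb Z$, has a local point of increase or decrease.

Parametrize $w$ by its angle $\theta$. Along a half circle, the increments of $s_w$ over disjoint arcs are supported on disjoint double wedges. So $H_0$, minus its initial value, is a time-changed Brownian motion there. By (F), the time change has a positive continuous derivative. In the new time, each $H_\tau$ is this Brownian motion plus a Lipschitz function.

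Call $\theta_0$ a simple crossing if $H_\tau\le0$ on a neighbourhood on one side of $\theta_0$ and $H_\tau\ge0$ on the other. A simple crossing would be a point of increase or decrease of $\beta(s)+Ls$, for a suitable $L$ whose absolute value exceeds the Lipschitz constant. Finitely many open half circles cover the circle. Hence, almost surely, no $H_\tau$ has a simple crossing.

In particular $H_\tau$ is not identically zero, and being odd it takes both signs. Start at an angle where it is negative, and let $\theta_0$ be the infimum of the later angles where it is positive. Since $\theta_0$ is not a simple crossing, both strict signs occur arbitrarily close to $\theta_0$ on its right. Thus an arc of length less than $\pi/2$ contains $N$ disjoint closed arcs, each with strictly opposite signs at its endpoints. The same arcs work for all nearby $\tau$. Compactness of $B(0,r)$ completes the proof. □

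We now magnify the field near a hyperplane. A *cell* is a pair $\alpha=(w,i)$, with $w$ a unit vector and $i\ge1$ an integer. For such a cell put

$$\ell=2^{-i},\qquad D=I+(\ell^{-1}-1)ww^T,\qquad J=2ww^T-I.$$

For $v\in B(w,1/2)$ define

$$G_v(x)=D\,g_{I+Dvv^TD}(x),\qquad\varphi_{\alpha,v}=\ell^{-1/2}\Big(G_v-\frac{\kappa\,s_w}{v^Tw}\,w\Big).$$

Finally, let

$$\zeta_w(x)=\frac{|w^Tx|}{1+\|x\|},\qquad e_\alpha=\ell^{-1/2}\min(1,\ell/\zeta_w).$$

**LEMMA 3.3.** *Pointwise in $x$,*

$$\|\varphi_{\alpha,v}\|\le c\,e_\alpha,\qquad\|\varphi_{\alpha,v}-\varphi_{\alpha,v'}\|\le c\,e_\alpha\|v-v'\|.\tag{3.2}$$

*Moreover, $\int e_\alpha\,d\nu\le c\,i\,2^{-i/2}$. For $\alpha'=(w',i')$,*

$$\langle e_\alpha,e_{\alpha'}\rangle\le\begin{cases}c\,2^{-|i-i'|/3}&\text{if }w=w',\\ c_d\,2^{-(i+i')/3}&\text{if }w,w'\text{ are }d\text{-separated}.\end{cases}\tag{3.3}$$

PROOF. Write $x=zw+x'$ with $x'\perp w$, and put $y=(\|x\|^2+(v^TDx)^2)^{1/2}$. Then $G_v=u(y)Dx$. Since $\|v-w\|\le1/2$, we have $|z|/\ell\le3y$ and $\|Dx\|\le4y$. By (2.1), $G_v(x)$ is bounded and Lipschitz in $v$, uniformly in $x$ and $\alpha$. This proves (3.2) where $\zeta_w\le c_0\ell$, with $c_0=\max(6,3b)$.

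Where $\zeta_w>c_0\ell$, we have $y\ge b$, and hence

$$G_v(x)=\kappa\,F\Big(v,\ s_w(x)w+\frac{\ell x'}{|z|},\ \frac{\ell\|x\|}{|z|}\Big),\qquad F(v,q,s)=\frac q{\sqrt{s^2+(v^Tq)^2}}.$$

The term subtracted in $\varphi_{\alpha,v}$ is $\kappa F(v,s_w(x)w,0)$. The second and third arguments each differ from these values by at most $\ell/\zeta_w\le1/6$. On that range $F$ has bounded first and second derivatives, so (3.2) follows.

Next we claim that, for $d$-separated $w,w'$,

$$\nu(\zeta_w\le s)\le cs,\qquad\nu(\zeta_w\le s,\ \zeta_{w'}\le s')\le c_d\,ss'.\tag{3.4}$$

For $s\le1/2$, the first event implies $|z|\le2s(1+\|x'\|)$, and $(1+\|x'\|)^{-p}$ is integrable over $\mathbb R^{p-1}$. For larger $s$ the first bound is trivial.

For the second bound, let $x''$ be the component of $x$ orthogonal to $w$ and $w'$. If $s$ and $s'$ are small in terms of $d$, the event implies $1+\|x\|\le2(1+\|x''\|)$. Its section at $x''$ then has area at most $c_d\,ss'(1+\|x''\|)^2$, and $(1+\|x''\|)^{1-p}$ is integrable over $\mathbb R^{p-2}$. If $s$ or $s'$ is not small, the first bound suffices.

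Integrating (3.4) over level sets, and using $\zeta_w<1$, gives $\int e_\alpha\,d\nu\le c\,i\,\ell^{1/2}$. For separated directions it gives $\langle e_\alpha,e_{\alpha'}\rangle\le c_d\,ii'(\ell\ell')^{1/2}$. For $w=w'$ and $\ell\le\ell'$ it gives

$$\langle e_\alpha,e_{\alpha'}\rangle\le\frac c{\sqrt{\ell\ell'}}\int_0^\infty\min\Big(1,\frac\ell s\Big)\min\Big(1,\frac{\ell'}s\Big)ds=c\sqrt{\frac{\ell}{\ell'}}\Big(2+\log\frac{\ell'}\ell\Big).$$

These estimates imply (3.3). □

By (3.3), the constant $c_1=1+\sup_{w,i}\sum_{i'}\langle e_{(w,i)},e_{(w,i')}\rangle$ is finite. For a process $W'$ on $L^2(P)$, write $\|W'\|_\alpha=\sup_v\|W'\varphi_{\alpha,v}\|$.

**LEMMA 3.4.** *Let $W'$ be a centred linear Gaussian process with $\operatorname{Var}W'\varphi\le\langle\varphi,\varphi\rangle$. Let $\mathcal I$ be a finite set of cells such that $\sum_{\alpha'\in\mathcal I}\langle e_\alpha,e_{\alpha'}\rangle\le c_1$ for all $\alpha\in\mathcal I$. Then, for $s>0$,*

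$$\mathbb P\Big\{\sum_{\alpha\in\mathcal I}\|W'\|_\alpha>c(1+s)|\mathcal I|\Big\}\le e^{-s^2|\mathcal I|}.$$

PROOF. Dudley's entropy bound and (3.2) give $\mathbb E\|W'\|_\alpha\le c$. The sum is the supremum of $W'(\sum_\alpha\omega_\alpha^T\varphi_{\alpha,v_\alpha})$ over all $v_\alpha$ and all unit vectors $\omega_\alpha$. Each of these variables has variance at most $c|\mathcal I|$. The Borell–TIS inequality now gives the claim. [See Adler and Taylor (2007), Theorems 1.3.3 and 2.1.1.] □

Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the functions of $x/\|x\|$. The next lemma provides a perturbation of $W$ that leaves every $H_\tau$ unchanged and favours a solution in a given cell.

**LEMMA 3.5.** *There are constants $r_0\in(0,1/2]$ and $i_0$ with the following property. For every cell with $i\ge i_0$, there is an $h_\alpha\in L^2(P)$ such that $\Pi h_\alpha=0$, $|h_\alpha|\le c\,e_\alpha$, and*

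$$(v-w)^TJ\,\langle\varphi_{\alpha,v},h_\alpha\rangle\ge1\qquad\text{whenever }\|v-w\|=r_0.\tag{3.5}$$

PROOF. Complete $w$ to an orthonormal basis $w,o_2,\dots,o_p$. Give each point $q=w\pm o_j$ the weight $c_q=\sqrt2$, and each point $q=2w\pm o_j$ the weight $c_q=-\sqrt5/2$. Put

$$\Gamma(v)=\sum_q\frac{c_q\,q}{\sqrt{1+(v^Tq)^2}}.$$

Then $\Gamma(w)=0$, and in the chosen basis

$$\Gamma'(w)=-\frac12\sum_{q=w\pm o_j}qq^T+\frac15\sum_{q=2w\pm o_j}qq^T=\frac35\operatorname{diag}(p-1,-1,\dots,-1).$$

Hence there is an $r_0$, depending only on $p$, such that $(v-w)^TJ\Gamma(v)\ge r_0^2/2$ when $\|v-w\|=r_0$.

For $\delta\in(0,1)$, let $E_q=D^{-1}B(bq,\delta)$, and define

$$h=\frac{\ell^{1/2}}f\sum_qc_q\Big(\frac{1_{E_q}}{\operatorname{vol}E_q}-\frac{1_{\delta E_q}}{\operatorname{vol}(\delta E_q)}\Big).$$

A function of $x/\|x\|$ has the same Lebesgue average over $E_q$ and $\delta E_q$. Thus $\Pi h=0$, and in particular $\langle s_w,h\rangle=0$.

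On $\delta E_q$ we have $\|G_v\|\le c\|Dx\|\le c\delta$. On $E_q$ we have $Dx=bq+O(\delta)$ and $\|x\|=b+O(\delta+\ell)$, so that

$$G_v=\frac{\kappa\, q}{\sqrt{1+(v^Tq)^2}}+O(\delta+\ell).$$

It follows that $\langle\varphi_{\alpha,v},h\rangle=\kappa\Gamma(v)+O(\delta+\ell)$, uniformly in $v$ and $w$. Fix $\delta$ small and $i_0$ large. Then $h_\alpha=4h/(\kappa r_0^2)$ satisfies (3.5).

The sets in the definition of $h$ have volume at least $\ell/c$. On them $\|x\|\le c$ and $|w^Tx|\le c\ell$. Since $f$ is bounded below on bounded sets, $|h_\alpha|\le c\,e_\alpha$. □

We say that a cell *catches* $\tau$ if

$$\min_{\|v-w\|=r_0}(v-w)^TJD\,V(\tau,I+Dvv^TD)>0.\tag{3.6}$$

Let $\mathcal N_k$ be a fixed $2^{-6k}$-net of the unit sphere with at most $c2^{6kp}$ points.

**THEOREM 3.1.** *Let $\gamma\in(0,1]$ and $m>0$. There is an $N$ such that, for every $d>0$ and all sufficiently large $k$, the following holds with probability at least $1-2^{-mk}$. Every $\tau$ with $\|\tau\|\le2^{k/2}/k^2$ for which $H_\tau$ has $N$ zeros that are $d$-separated is caught by a cell $(w,i)$ with $w\in\mathcal N_k$ and $k\le i\le(1+\gamma)k$.*

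PROOF. By the definitions,

$$\ell^{-1/2}DV(\tau,I+Dvv^TD)=W\varphi_{\alpha,v}+\int\varphi_{\alpha,v}\,\tau^T\nabla f\,dx+\frac{\kappa H_\tau(w)}{\ell^{1/2}\,v^Tw}\,w.\tag{3.7}$$

For the cells and vectors $\tau$ under consideration, Lemma 3.3 bounds the norm of the integral by $c/k$, which is at most 1 for large $k$. Since $\ell\ge2^{-2k}$, the last term has norm at most $2\kappa$ whenever $|H_\tau(w)|\le2^{-k}$.

Split $W$ into the independent processes $W^{\rm a}=W\circ\Pi$ and $W^{\rm r}=W-W^{\rm a}$. All the functions $H_\tau$ are determined by $W^{\rm a}$. Below we choose an integer $R$ first, then $N$, and finally take $k$ large.

*Step 1: selecting cells from $W^{\rm a}$.* Let $L\ge\gamma k$ be the number of integers in $[k,(1+\gamma)k]$. For each $w\in\mathcal N_k$, apply Lemma 3.4 with a large $s$ to the $L$ cells with direction $w$, and take a union bound. Together with the moment bounds for the Hölder constant, this gives a constant $B_1$, depending also on $\gamma$ and $m$, such that outside an event of probability $O(2^{-(m+1)k})$:

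- for every $w\in\mathcal N_k$, at least $L/2$ of these cells satisfy $\|W^{\rm a}\|_\alpha\le B_1$;
- the Hölder constant of $H_0$ is at most $2^{k/2}$.

Condition on a realization of $W^{\rm a}$ with these two properties.

Fix a $2^{-2k}$-net of $B(0,2^{k/2})$ with at most $c2^{3kp}$ points. Call a net point $\tau'$ *active* if there are $(d/2)$-separated $w_1,\dots,w_N\in\mathcal N_k$ with $|H_{\tau'}(w_j)|\le2^{-k-1}$ for all $j$.

If $\tau$ is as in the theorem, its nearest net point is active for large $k$. Indeed, rounding $\tau$ and the zeros of $H_\tau$ changes the values by at most

$$2^{k/2}2^{-2k}+c2^{k/2}2^{-6k}+c2^{-2k}.$$

For each active $\tau'$, fix one such family $w_1,\dots,w_N$. Then $|H_\tau(w_j)|\le2^{-k}$ for every $\tau$ within $2^{-2k}$ of $\tau'$.

For each $j$, select $\lceil L/(2R)\rceil$ cells $(w_j,i)$ with $\|W^{\rm a}\|_\alpha\le B_1$ whose indices $i$ are congruent modulo $R$. Let $\mathcal I$ be the set of selected cells, so that

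$$N\gamma k/(2R)\le|\mathcal I|\le N(k+1).$$

By (3.3), the cells with a different direction contribute at most $c_dN(k+1)2^{-2k/3}$ to a row sum of the matrix $\langle e_\alpha,e_{\alpha'}\rangle$. For large $k$ and all $\alpha\in\mathcal I$, we therefore have

$$\sum_{\alpha'\in\mathcal I}\langle e_\alpha,e_{\alpha'}\rangle\le c_1,\qquad\sum_{\alpha'\in\mathcal I\setminus\{\alpha\}}\langle e_\alpha,e_{\alpha'}\rangle\le c\,2^{-R/3}.\tag{3.8}$$

*Step 2: extracting independent variables from $W^{\rm r}$.* By (3.8) and Lemma 3.5, the Gram matrix of $(h_\alpha)_{\alpha\in\mathcal I}$ has norm at most $\sigma^{-2}$, where $\sigma>0$ depends only on $p,\rho,f$. Since $\Pi h_\alpha=0$,

$$\sigma^2\sum_{\alpha\in\mathcal I}\langle\varphi,h_\alpha\rangle^2\le\langle\varphi-\Pi\varphi,\varphi-\Pi\varphi\rangle=\operatorname{Var}W^{\rm r}\varphi.$$

Hence $W^{\rm r}$ can be represented in law as

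$$W^{\rm r}\varphi=W'\varphi+\sigma\sum_{\alpha\in\mathcal I}\xi_\alpha\langle\varphi,h_\alpha\rangle.$$

Here $W'$ is as in Lemma 3.4, and the $\xi_\alpha$ are independent standard normal variables, independent of $W'$. For $\varphi=\varphi_{\alpha,v}$, the terms with $\alpha'\ne\alpha$ have total norm at most

$$U_\alpha=c\sum_{\alpha'\ne\alpha}\langle e_\alpha,e_{\alpha'}\rangle|\xi_{\alpha'}|.$$

By Lemma 3.4, there is a constant $B_2$ such that at least half of the cells in $\mathcal I$ have $\|W'\|_\alpha\le B_2$, except with probability $e^{-|\mathcal I|}$. Put

$$\lambda=(B_1+B_2+2+2\kappa)/\sigma,\qquad\pi_0=\mathbb P\{\xi_\alpha>\lambda\}.$$

These numbers do not depend on $R$, $N$, $d$ or $k$. By independence and Chernoff's bound, at least $\pi_0|\mathcal I|/4$ of those cells also have $\xi_\alpha>\lambda$, except with probability $e^{-\pi_0|\mathcal I|/16}$.

Finally, $\sum_\alpha|\xi_\alpha|\le3|\mathcal I|$, except with probability $e^{-|\mathcal I|}$. By (3.8), we then have $\sum_\alpha U_\alpha\le c2^{-R/3}|\mathcal I|$. Choose $R$ so that $c2^{-R/3}<\pi_0/4$. Fewer than $\pi_0|\mathcal I|/4$ cells can then have $U_\alpha>1$.

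Thus, except with probability $3e^{-\pi_0|\mathcal I|/16}$, some $\alpha\in\mathcal I$ satisfies

$$\|W^{\rm a}\|_\alpha\le B_1,\qquad\|W'\|_\alpha\le B_2,\qquad U_\alpha\le1,\qquad\xi_\alpha>\lambda.$$

Multiply (3.7) by $(v-w)^TJ$ and use (3.5). For $\|v-w\|=r_0$, the result is at least $\sigma\xi_\alpha-(B_1+B_2+2+2\kappa)$, which is positive. So $\alpha$ catches every $\tau$ with $\|\tau\|\le2^{k/2}/k^2$ and $\|\tau-\tau'\|\le2^{-2k}$.

*Step 3: the union bound.* The conditional probability that Step 2 fails for some active $\tau'$ is at most

$$c\,2^{3kp}\exp\{-\pi_0N\gamma k/(32R)\}.$$

For $N$ large enough, independently of $d$ and $k$, this is $O(2^{-(m+1)k})$. □

## 4. Asymptotic range

We now return to the sample.

**THEOREM 4.1.** *Assume* (H), (F) *and* (S).

(i) *If $p\ge2$, then for every $r>0$,*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\big\{B(\mu,r/\sqrt n)\subset\mathcal T^1_n(K)\big\}=1.$$

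(ii) *If $p\ge3$, then for all $\eta,m>0$ and all sufficiently large $K$,*

$$\liminf_{n\to\infty}\mathbb P\big\{B(\mu,K^{1/4-\eta}/\sqrt n)\subset\mathcal T^1_n(K)\big\}\ge1-K^{-m}.$$

PROOF. Take $\mu=0$ and $S=I$, and fix $r$, $\gamma$ and $k$. For a continuous field $Y(\tau,a)$, define

$$\Phi(Y)=\min_{\|\tau\|\le r}\ \max_\alpha\ \min_{\|v-w\|=r_0}(v-w)^TJD\,Y(\tau,Dv),$$

where $\alpha$ runs over the finitely many cells in Theorem 3.1. This functional is continuous under uniform convergence on compact sets.

By Lemma 3.1 and (S), $Y_n(\tau,a)=V_n(\tau,S_n^{-1}+aa^T)$ converges weakly to $Y(\tau,a)=V(\tau,I+aa^T)$. Hence

$$\liminf_n\mathbb P\{\Phi(Y_n)>0\}\ge\mathbb P\{\text{every }\tau\in B(0,r)\text{ is caught by one of these cells}\}.\tag{4.1}$$

Suppose that $\Phi(Y_n)>0$ and $\|\tau\|\le r$. For some cell, the continuous vector field $v\mapsto JD\,Y_n(\tau,Dv)$ points outward on the boundary of $B(w,r_0)$. By Brouwer's theorem it has a zero $v$ in that ball. With $a=Dv$, Lemma 2.1 gives

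$$t_n\big((S_n^{-1}+aa^T)^{-1}\big)=\tau/\sqrt n.$$

We have $\|a\|\le\frac32\,2^{(1+\gamma)k}$, and $S_n\to I$ in probability. So, outside an event of vanishing probability, $\Phi(Y_n)>0$ implies

$$B(0,r/\sqrt n)\subset\mathcal T_n^1\big(4^{(1+\gamma)k+1}\big).$$

For (i), take $N$ from Theorem 3.1 with $\gamma=m=1$. Given $\varepsilon>0$, Lemma 3.2 provides a nonrandom $d$ that works for all $\tau\in B(0,r)$ with probability at least $1-\varepsilon$. For large $k$, the right side of (4.1) is then at least $1-\varepsilon-2^{-k}$.

For (ii), choose $\gamma\in(0,1]$ with $1/(4+4\gamma)>1/4-\eta$. Apply Theorem 3.1 with $5m$ in place of $m$ and with the $d$ of Lemma 3.2(i). Let $k$ be the largest integer with $4^{(1+\gamma)k+1}\le K$. For large $K$, we have $2^{k/2}/k^2\ge K^{1/4-\eta}$ and $2^{-5mk}\le K^{-m}$. □

**THEOREM 4.2 (Representation).** *Let $p\ge2$, assume* (H), *and let $C_n$ be given by Definition 2.1 with $K_n\to\infty$. Let $P$ be any distribution at which* (F) *and* (S) *hold and $\sqrt n(T_n-\mu)=O_P(1)$. Then $C_n$ is bounded and*

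$$\mathbb P\{t_n(C_n)=T_n\}\to1.$$

*Conversely, under* (H) *and* (F), *every bounded sequence of covariance estimators $C_n'$ satisfies $\sqrt n(t_n(C_n')-\mu)=O_P(1)$.*

PROOF. Given $\varepsilon>0$, choose $r$ with $\limsup_n\mathbb P\{\sqrt n\|T_n-\mu\|>r\}<\varepsilon$. By Theorem 4.1(i), there is a $K$ such that $T_n\in\mathcal T^1_n(K)$ with probability at least $1-2\varepsilon$ for all large $n$.

Once $K_n\ge K$, the set $A_n$ is nonempty on this event. The minimality in Definition 2.1 then gives $K^{-1}S_n\preceq C_n\preceq S_n$. This proves the first two claims.

For the converse, $(C_n')^{-1}$ lies in a fixed $\mathcal M_K$ with probability arbitrarily close to one, and Lemma 3.1 applies. □

Taking for $T_n$ the sample mean $\bar X_n$ gives an estimator of the form (1.1) that is fully efficient at every normal distribution. In the same way, any efficient affine equivariant estimator in a model satisfying (F) can be reproduced.

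Irregular estimators are reproduced as well. At the normal model, let $\Delta_n=t_n(S_n)-\bar X_n$, so that $\sqrt n\Delta_n$ has a nonzero normal limit. The estimator

$$T_n=\bar X_n+\exp\big(n^2\|\Delta_n\|_{S_n^{-1}}^4\big)\Delta_n$$

is affine equivariant and $\sqrt n$-consistent, but its limit law has no finite moment of positive order. So consistency cannot be weakened to boundedness in Theorem 3.2 of Lopuhaä (1992).

The exponent in Theorem 4.1(ii) cannot be improved, even by changes of arbitrary rank.

**THEOREM 4.3 (Lower bound on the distortion).** *Let $p\ge2$ and assume* (H), (F) *and* (S). *Suppose that $f(x)=f_0(\|x\|_{\Sigma^{-1}})$ with $f_0$ nonincreasing. For every $m>0$ there is a constant $c_m$, depending also on $\rho$, $P$ and $S$, such that for all $K\ge2$,*

$$\liminf_{n\to\infty}\mathbb P\big\{\mathcal T_n(K)\subset B(\mu,c_mK^{1/4}(\log K)/\sqrt n)\big\}\ge1-K^{-m}.$$

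PROOF. This time normalize so that $\mu=0$ and $\Sigma=I$. By (S), with probability tending to one, the inverses of the matrices defining $\mathcal T_n(K)$ lie in $\mathcal M_{K'}$, where $K'$ is a fixed multiple of $K$. By Lemma 3.1, it therefore suffices to bound the supremum of $\|Z(M)\|$ over $\mathcal M_K$.

Let $L^2$ be the largest eigenvalue of $M$. By (2.1), $u(\|x\|_M)\ge1/\{c(1+L)(1+\|x\|)\}$. Hence

$$\Lambda(M)=\int u(\|x\|_M)\,\frac{xx^T}{\|x\|}\,|f_0'(\|x\|)|\,dx\succeq\frac{I}{c(1+L)}.$$

Write $x=(z,x')$, where $z$ is the coordinate along a leading eigenvector of $M$. Then $\|x\|_M\ge\max(L|z|,\|x'\|/\sqrt K)$. By (F) and (2.1),

$$\begin{aligned}\int\|g_M\|^2dP&\le c\iint\frac{(1+\|x'\|)^{1-p}}{(1+\|x'\|/\sqrt K+L|z|)^2}\,dz\,dx'\\&\le\frac cL\int_0^\infty\frac{ds}{(1+s)(1+s/\sqrt K)}\le\frac{c\log K}L.\end{aligned}$$

Since $K^{-1/2}\le L\le K^{1/2}$, it follows that

$$\mathbb E\|Z(M)\|^2\le\sigma_K^2:=cK^{1/2}\log K.$$

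By (3.1) and the bound on $\Lambda$, the map $M\mapsto\Lambda(M)^{-1}g_M$ is $cK^3$-Lipschitz from $\mathcal M_K$ to $L^2(P)$. Its image has $\varepsilon$-covering number at most $(1+cK^4/\varepsilon)^{p^2}$. Dudley's bound gives $\mathbb E\sup_M\|Z(M)\|\le c\sigma_K\sqrt{\log K}$. By the Borell–TIS inequality, the supremum exceeds its mean by $\sigma_K\sqrt{2m\log K}$ or more with probability at most $K^{-m}$. □

**REMARK.** Theorem 4.2 fails for $p=1$. Let $P$ be standard normal and let $\rho$ be Huber's loss. A change of scale only changes the clipping level $s$, so consider

$$\chi_{s,t}(x)=\frac{\max\{-s,\min(s,x-t)\}}{\min(s,1)},\qquad s>0,\ |t|\le1.$$

These functions form a VC-subgraph class with envelope $2+|x|$, and hence a Donsker class. Their means vanish at $t=0$, and the $t$-derivatives of the means are bounded above by a negative constant. By monotonicity in $t$, it follows that $\sup_{C>0}\sqrt n|t_n(C)|=O_P(1)$.

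For a large constant $\lambda$, the $\sqrt n$-consistent equivariant estimator $\bar X_n+\lambda(\operatorname{med}_iX_i-\bar X_n)$ therefore differs from all $t_n(C)$ with limiting probability close to one.

For $p=2$ our proof gives no rate in Theorem 4.1(i). Nonconvex losses and the spatial median fall outside (H) and are not treated here.

## 5. Robustness

The passage from $S_n$ to $C_n$ preserves the finite-sample replacement breakdown point $\varepsilon^*$, however fragile $T_n$ may be. As usual, a covariance estimator breaks down when its eigenvalues can be driven to $0$ or $\infty$. A fixed cap $K_n=K$ also gives a bound on the effect of outliers that does not grow with $n$.

**THEOREM 5.1.** *Let $p\ge2$, assume* (H), *and let $C_n$ be given by Definition 2.1.*

(i) *At every sample $\mathbf X$ whose affine hull is $\mathbb R^p$,*

$$\varepsilon^*(t_n(C_n),\mathbf X)\ge\varepsilon^*(C_n,\mathbf X)=\varepsilon^*(S_n,\mathbf X).$$

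(ii) *Let $x_0\in\mathbb R^p$ and $\varepsilon<1/2$. If at least $(1-\varepsilon)n$ observations satisfy $\|x_i-x_0\|_{S_n^{-1}}\le\delta$, then*

$$\|t_n(C_n)-x_0\|_{S_n^{-1}}\le\frac{b+2\delta\sqrt{K_n}}{1-2\varepsilon}.$$

(iii) *Let $P$ be normal, assume* (S), *and take $T_n=\bar X_n$ and $K_n=K$. Then $\limsup_n\mathbb P\{t_n(C_n)\ne\bar X_n\}$ tends to zero as $K\to\infty$. For $p\ge3$ it does so faster than any power of $K$.*

PROOF. (i) The equality follows from (2.2). The inequality is Theorem 4.1 of Lopuhaä (1992), which asserts it for every positive definite affine equivariant covariance estimator when $\rho$ satisfies his condition (R).

(ii) We follow the argument for the spatial median in Lopuhaä and Rousseeuw (1991). Put $M=C_n^{-1}$, $t=t_n(C_n)$ and $y=\|t-x_0\|_M$. The difference $\|x_i-t\|_M-\|x_i-x_0\|_M$ is always at least $-y$. For the specified observations it is at least $y-2\delta\sqrt{K_n}$, by (2.2).

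We have $\kappa(s-b)\le\rho(s)\le\kappa s$ for $s\ge0$. Comparing (1.1) at $t$ and at $x_0$ therefore gives

$$0\ge(1-2\varepsilon)y-2\delta\sqrt{K_n}-b.$$

Since $\|t-x_0\|_{S_n^{-1}}\le y$, the bound follows.

(iii) The two estimators agree whenever $\bar X_n\in\mathcal T_n^1(K)$. Apply Theorem 4.1, with $\eta=1/8$ when $p\ge3$, together with the normal tail bound for $\sqrt n(\bar X_n-\mu)$. □

For instance, let $S_n$ be an S-estimator that is consistent at the normal model and has the maximal breakdown point $\lfloor(n-p+1)/2\rfloor/n$ at samples in general position [Davies (1987)]. Take $T_n=\bar X_n$, and let $K_n\to\infty$ arbitrarily slowly. Then $C_n$ has the same breakdown point and is bounded at every normal distribution. The resulting Huber estimator has at least that breakdown point, and it equals the sample mean with probability tending to one at every normal distribution.
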